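# An $O(\sqrt{\log n})$-Approximation Algorithm for Kullback–Leibler Clustering Using Posterior Sampling and Lagrangian Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm that partitions $n$ unweighted probability distributions into at most $k$ clusters. With probability at least $1-1/n$, the total Kullback–Leibler divergence from the distributions to their centers is within a factor $O(\sqrt{\log n})$ of the optimum. Both $k$ and the dimension are part of the input, probabilities may be arbitrarily small or zero, and the running time is polynomial with unit-cost real arithmetic. The best published guarantee that we know of is $O(\log n)$, from 2008. The algorithm replaces the exponentially many possible centers by a polynomial list of Bayesian predictions. It then uses the Lagrange multiplier to decide which points may share a center.

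## 1 Introduction

In the KL clustering problem we are given $n$ probability distributions on $d$ outcomes. We must choose $k$ centers so as to minimize the sum of the Kullback–Leibler divergences from each distribution to its center. Up to scaling, this sum is the mutual information lost when a uniformly random input is replaced by the name of its cluster. The objective has been used to cluster words and documents since the early 1990s [8, 13]. It plays the same role for multinomial data that $l_2^2$ clustering plays for Gaussian data [2].

Jain and Vazirani [10, Section 6] viewed $l_2^2$ clustering as a $k$-median problem with one facility at the centroid of every subset of points. They avoided the resulting exponential program by moving the centers to input points, at a loss of a factor 2. They then applied their primal-dual algorithm and Lagrangian relaxation. For metric costs, the line of work that followed has recently reached the approximation thresholds of both facility location and $k$-median [9, 12].

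KL clustering has the same exponential formulation, but neither step carries over. Moving a center to an input point can make a finite cost infinite. Moreover, the divergence satisfies no relaxed triangle inequality, so a city cannot be sent from a closed facility to an open neighbor.

Chaudhuri and McGregor [5] obtained a factor $O(\log n)$ by clustering under the squared Hellinger distance instead. Better guarantees are known when all probabilities are bounded away from zero, since the divergence then behaves like a squared Euclidean distance [1]. The problem is APX-hard [6]. A factor $O(\log^2\min(d,k))$ is known for the objective that also counts the entropies of the inputs [7], but this gives no guarantee for the divergence itself.

We achieve a factor $O(\sqrt{\log n})$ for arbitrary unweighted inputs, without exceeding $k$ clusters. The hidden constant is large, and we have not tried to reduce it.

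Our first idea deals with the exponential set of facilities. We draw some outcomes from one input distribution, forget which input they came from, and predict the next outcome by Bayes' rule. With enough outcomes, the prediction is a good center for that input. With few enough, the outcomes could also have come from many other members of its cluster, so the prediction is good for them as well. The two requirements meet at $\sqrt{\log n}$. A true center is then replaced by a mixture of $e^{O(\sqrt{\log n})}$ predictions.

Our second idea deals with the bound $k$. Mixing a distribution into a center harms every city that uses the center, so a large and tight cluster cannot accept a distant guest. We use the Lagrange multiplier to give every point a radius, and we forbid connections between points whose radii differ too much. What remains is close enough to a metric problem for the method of [10] to apply.

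Several ingredients are borrowed. The Hellinger distance is used as a proxy as in [5]. The radii are a variant of those of Mettu and Plaxton [11]. Algorithm 4 is the algorithm of [10] with the penalties of Charikar, Khuller, Mount and Narasimhan [4], and Section 5 adapts the rounding step of [10]. The bound on the total error of Bayesian prediction is classical (see [15]). Conditioning on a random number of samples resembles the technique of [14], and guessing a few elements of a hidden dense set resembles [3].

## 2 The KL clustering problem

Let $C$ be a set of $n$ *cities*. City $j$ has a distribution $p_j$ on $\{1,\dots,d\}$, and we often write $j$ for $p_j$. For $a,b\ge 0$ let $\psi(a,b)=a\ln(a/b)-a+b$, with the usual conventions at zero. Define

$$D(p\|q)=\sum_x \psi(p_x,q_x),\qquad H(p,q)=\sum_x(\sqrt{p_x}-\sqrt{q_x})^2 .$$

For $Z\subseteq C$ with centroid $\mu_Z$, let $\mathrm{cost}(Z)=\sum_{j\in Z}D(j\|\mu_Z)$. Expanding the logarithm gives, for every $q$,

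$$\sum_{j\in Z}D(j\|q)=\mathrm{cost}(Z)+|Z|\,D(\mu_Z\|q). \tag{1}$$

So the centroid is the best center. The problem is to partition $C$ into at most $k$ clusters of minimum total cost, and this minimum is denoted $\mathrm{OPT}$.

The function $\sqrt H$ is a metric, so $H(p,u)\le 2H(p,q)+2H(q,u)$. Also, $H\le 2$, and $H$ is convex in each argument. From $\ln y\le y-1$ we get $(\sqrt a-\sqrt b)^2\le\psi(a,b)\le (a-b)^2/b$. In particular, $H\le D$.

If there are at most $k$ distinct inputs, the problem is trivial, so assume otherwise. Let $h$ be the least nonzero value of $H$ between two cities. Some cluster contains two distinct inputs, and $\mu_C\ge p_j/n$ for all $j$. Hence

$$h/2\le \mathrm{OPT}\le n\ln n .$$

Throughout the paper,

$$L=\max(L_0,\sqrt{\ln n}),\qquad \Lambda=e^L ,$$

where $L_0\ge 8$ is an absolute constant, fixed in Section 6.3. Thus $\Lambda\ge 100L$. Until that section, the constants hidden in $O(\cdot)$ do not depend on $L_0$.

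### 2.1 Substitutes for the triangle inequality

The first lemma bounds the cost of replacing a center by a mixture that contains it.

**Lemma 1** *Let $0<\lambda\le1$. If $b\ge\lambda c$, then*
$$\psi(a,b)\le\psi(a,c)+(9+4\ln(1/\lambda))(\sqrt a-\sqrt b)^2 .$$
*Consequently, if $v\ge\lambda q$ in every coordinate, then $D(p\|v)\le D(p\|q)+(9+4\ln(1/\lambda))H(p,v)$.*

**Proof:** If $b\ge a/4$, then $\psi(a,b)\le(a-b)^2/b\le 9(\sqrt a-\sqrt b)^2$. Otherwise $a\le4(\sqrt a-\sqrt b)^2$, and
$$\psi(a,b)\le a\ln(a/c)+a\ln(1/\lambda)\le\psi(a,c)+a\,(1+\ln(1/\lambda)).\qquad\square$$

A small movement of the center can change $D$ drastically, so we also need a cost that is stable. For $s=1,2,3$, define the *link cost*

$$\ell_s(p,u)=H(p,u)+L\sum_{x:\ u_x<\Lambda^{-s}p_x}p_x .$$

**Lemma 2** *The link costs satisfy the following.*

(a) $\ell_3\le\ell_2\le\ell_1\le 5LH$, *and* $\ell_1(p,q)\le 3D(p\|q)$.

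(b) $\ell_{s+1}(p,v)\le2\ell_s(p,u)+\Lambda^{s+1}H(u,v)$ *for* $s=1,2$.

(c) *If $v\ge u/3$ and $v\ge p/(3n)$, then $D(p\|v)\le 2L\,\ell_3(p,u)+14L\,H(p,v)$.*

**Proof:** (a) A coordinate with $q_x<p_x/\Lambda$ has $p_x\le4(\sqrt{p_x}-\sqrt{q_x})^2$ and $\psi(p_x,q_x)\ge(L-1)p_x\ge Lp_x/2$. Sum these inequalities over such coordinates.

(b) Suppose that $x$ is counted in $\ell_{s+1}(p,v)$ but not in $\ell_s(p,u)$. Then $v_x\le u_x/4$, so $p_x\le\Lambda^su_x\le4\Lambda^s(\sqrt{u_x}-\sqrt{v_x})^2$. Also $H(p,v)\le 2H(p,u)+2H(u,v)$. The claim follows because $2+4L\Lambda^s\le\Lambda^{s+1}$.

(c) If $u_x\ge\Lambda^{-3}p_x$, apply Lemma 1 with $c=p_x$ and $\lambda=\Lambda^{-3}/3$. This gives $\psi(p_x,v_x)\le14L(\sqrt{p_x}-\sqrt{v_x})^2$. Otherwise apply it with $c=p_x/(3n)$ and $\lambda=1$. This gives $\psi(p_x,v_x)\le p_x\ln(3n)+9(\sqrt{p_x}-\sqrt{v_x})^2$, and $\ln(3n)\le 2L^2$. □

### 2.2 The high level idea

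Our target is a factor $O(L)$. By Lemma 1, a distribution may enter a center with weight as small as $\Lambda^{-O(1)}$, at an extra cost of only $O(L)\cdot H$. We can therefore be wasteful by fixed powers of $\Lambda$.

Section 3 constructs candidate distributions such that, for any cheap set of cities, one candidate serves a $\Lambda^{-3}$ fraction of the set. Sections 4 and 5 open facilities at input points, using only $H$ and the link costs. They leave part of the budget $k$ in reserve. Section 6 attaches candidates to the open facilities, and spends the reserve on splitting facilities that receive too many.

## 3 Dealing with exponentially many facilities

**Lemma 3** *For $\delta>0$ and $0<\eta<1$, one can sample a set $Q_\delta$ of at most $n\lceil32\Lambda^4\ln(n^2/\eta)\rceil$ distributions that has the following property with probability at least $1-\eta$. For every $U\subseteq C$ with $\mathrm{cost}(U)\le\delta|U|$, some $q\in Q_\delta$ satisfies $D(j\|q)\le2L\delta$ for at least $|U|/\Lambda^3$ cities $j\in U$.*

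**Proof:** Let $\tau=\lceil L/\delta\rceil$. For a distribution $p$, let $P_p$ be the law of the sequence $\omega=(x_1,\dots,x_t)$ obtained by choosing $t$ uniformly from $\{0,\dots,\tau-1\}$ and drawing $t$ independent outcomes from $p$. Whenever the denominator is positive, define the prediction

$$q(\omega)=\frac{\sum_{l\in C}p_l(x_1)\cdots p_l(x_t)\;p_l}{\sum_{l\in C}p_l(x_1)\cdots p_l(x_t)} .$$

This is the conditional law of the next outcome under the mixture $M=\frac1n\sum_l p_l^{\otimes\tau}$. Since $M\ge p_j^{\otimes\tau}/n$, the chain rule gives

$$\tau\cdot \mathbf E_{\omega\sim P_j}\,D(j\|q(\omega))=D(p_j^{\otimes\tau}\|M)\le\ln n\le L^2 .$$

So the expectation is at most $L\delta$. Let $G_j$ be the event that $D(j\|q(\omega))\le2L\delta$. By Markov's inequality, $P_j(G_j)\ge1/2$.

Now let $U$ be a nonempty set as in the statement, and let $\bar P$ be the average of $P_j$ over $j\in U$. Identity (1), applied to laws of sequences, gives

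$$\sum_{j\in U}D(P_j\|\bar P)\le\sum_{j\in U}D(P_j\|P_{\mu_U})\le(\tau-1)\,\mathrm{cost}(U)\le L|U| .$$

Recording only whether $G_j$ occurs cannot increase the divergence. Hence

$$D(P_j\|\bar P)\ge P_j(G_j)\ln\frac1{\bar P(G_j)}-\ln2\ge\frac12\ln\frac1{\bar P(G_j)}-\ln 2 .$$

The average of $\ln(1/\bar P(G_j))$ over $U$ is therefore at most $2L+2\ln2$. By Jensen's inequality,

$$\frac1{|U|^2}\sum_{l,j\in U}P_l(G_j)=\frac1{|U|}\sum_{j\in U}\bar P(G_j)\ge\frac1{4\Lambda^2}. \tag{2}$$

For each city $l$, draw $\lceil32\Lambda^4\ln(n^2/\eta)\rceil$ sequences from $P_l$, and put their predictions in $Q_\delta$. Apply Hoeffding's inequality to each pair $(l,j)$. With probability at least $1-\eta$, for all pairs, the fraction of the sequences of $l$ that lie in $G_j$ is at least $P_l(G_j)-1/(8\Lambda^2)$.

This event does not depend on $U$. When it holds, (2) shows that the predictions drawn for members of $U$ serve, on average, at least a fraction $1/(8\Lambda^2)\ge\Lambda^{-3}$ of $U$. □

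## 4 The Lagrangian relaxation

We now replace the bound $k$ by a price $f>0$ for each facility. There is one facility at the position of each city.

### 4.1 Radii and penalties

The *radius* of a distribution $u$ is

$$r(u)=\min\{\rho:\ \rho\cdot|\{j\in C:H(j,u)\le\rho\}|\ge f\}.$$

The following facts come directly from the definition.

- **(R1)** $r(u)\le2r(v)+2H(u,v)$.
- **(R2)** At least $f/r(u)$ cities have $H(j,u)\le r(u)$, and at most $f/r(u)$ have $H(j,u)<r(u)$.
- **(R3)** $r(u)\ge f/n$, and $r(j)\le f$ for each city $j$. Doubling $f$ multiplies each radius by a factor between 1 and 2.

A small radius indicates a large and tight group of cities, whose center should not be disturbed. Accordingly, the edge between facility $i$ and city $j$ is *allowed* only if $r(j)\le\Lambda^6r(i)$. Its cost is $H(i,j)$. Instead of using an edge, a city may pay the *penalty*

$$\pi_j=\min\Big\{L\,r(j),\ \min\{\ell_2(j,i):\ i\in C,\ r(i)\le r(j)/\Lambda^4\}\Big\}.$$

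The dual program of this facility location problem is:

$$\begin{aligned}\text{maximize}\quad&\sum_j\alpha_j\\ \text{subject to}\quad&\alpha_j-\beta_{ij}\le H(i,j)&&\text{for allowed edges }(i,j)\\&\textstyle\sum_j\beta_{ij}\le f&&\text{for all } i\\&0\le\alpha_j\le\pi_j,\quad\beta_{ij}\ge0&&\text{for all } i,j.\end{aligned}\tag{3}$$

### 4.2 The algorithm

**Algorithm 4**

**Phase 1.** All $\alpha_j$ start at zero and rise at the same rate. We maintain $\beta_{ij}=\max(0,\alpha_j-H(i,j))$ on allowed edges, and $\beta_{ij}=0$ on the others. Facility $i$ becomes *paid* when $\sum_j\beta_{ij}=f$. City $j$ stops when $\alpha_j=\pi_j$. It also stops when $\alpha_j\ge H(i,j)$ for an allowed edge to a paid facility $i$, and then $i$ is its *witness*. The phase ends when all cities have stopped, with a feasible solution to (3).

**Phase 2.** Two paid facilities *conflict* if some city has positive $\beta$ to both. Open a maximal conflict-free set $I_f$ of paid facilities. A city with $\beta_{ij}>0$ for some $i\in I_f$ is connected to that facility. Any other city that has a witness is connected to the witness if it is open, and otherwise to an open facility in conflict with the witness. The remaining cities pay their penalties.

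### 4.3 Analysis

**Lemma 5** *The connection costs and penalties sum to at most $9(\sum_j\alpha_j-f|I_f|)$. If $j$ is connected to $i$, then $H(i,j)\le9\alpha_j$ and $r(j)\le\frac12\Lambda^{13}r(i)$.*

**Proof:** A city with $\beta_{ij}>0$ for an open facility $i$ has cost $\alpha_j-\beta_{ij}$. There is at most one such $i$ for each city, and these values $\beta_{ij}$ sum to $f|I_f|$. A city that pays its penalty or uses its witness has cost at most $\alpha_j$. All the edges used so far are allowed.

In the remaining case, $j$ has a witness $i'$ and is connected to $i$, and some city $j'$ has positive $\beta$ to both. City $j'$ stopped no later than the time at which $i'$ became paid, and $j$ stopped no earlier. So $\alpha_{j'}\le\alpha_j$. Each edge of the path $j,i',j',i$ thus costs at most $\alpha_j$, which gives $H(i,j)\le9\alpha_j$.

By (R1), $r(i')\le2r(j')+2\alpha_{j'}\le4L\,r(j')$. Therefore
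$$r(j)\le\Lambda^6r(i')\le4L\Lambda^6r(j')\le4L\Lambda^{12}r(i)\le\tfrac12\Lambda^{13}r(i).\qquad\square$$

**Lemma 6** *Every city $j$ has a facility $i\in I_f$ with $H(i,j)\le36\,r(j)$.*

**Proof:** We use induction on $r(j)$. By (R2), at least $f/r(j)$ cities $l$ have $H(j,l)\le r(j)$. Each has $r(l)\le4r(j)$, so its edge to the facility at $j$ is allowed. That facility is not overpaid, so one of these cities has $\alpha_l\le2r(j)$.

If $l$ is connected to $i$, then $\sqrt{H(i,j)}\le(1+\sqrt{18})\sqrt{r(j)}\le6\sqrt{r(j)}$.

Otherwise $\pi_l=\alpha_l\le2r(j)$. If $\pi_l=L\,r(l)$, let $j'=l$. If not, let $j'$ be the point attaining the minimum in $\pi_l$. In both cases $r(j')\le r(j)/4$ and $\sqrt{H(j,j')}\le3\sqrt{r(j)}$. By induction, some open $i$ has $\sqrt{H(i,j')}\le3\sqrt{r(j)}$, and the lemma follows. □

We next compare the dual solution with an optimal KL clustering, which is fixed from now on. For a cluster $T$ of this clustering, let $r_T=r(\mu_T)$. For $j\in T$, let $o_j=D(j\|\mu_T)$. Call $j\in T$ *regular* if

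$$r_T/\Lambda\le r(j)<\Lambda^5r_T .$$

Call $T$ *small* if $|T|\,r_T\le f/\Lambda^6$, and let $k_s$ be the number of small clusters. For a small cluster,

$$\sum_{j\in T\text{ regular}}L\,r(j)\le Lf/\Lambda\le f/2. \tag{4}$$

**Lemma 7** *If $j\in T$ is not regular, then $o_j\ge r_T/4$ and $\pi_j\le7o_j$.*

**Proof:** Suppose $r(j)<r_T/\Lambda$. By (R1), $o_j\ge H(j,\mu_T)\ge r_T/2-r(j)\ge r_T/4$. Moreover, $\pi_j\le L\,r(j)\le r_T/4$.

Now suppose $r(j)\ge\Lambda^5r_T$. Then $o_j\ge r(j)/2-r_T\ge\Lambda^5r_T/4$. By (R2), some city $i$ has $H(i,\mu_T)\le r_T$. It satisfies $r(i)\le4r_T\le r(j)/\Lambda^4$. By Lemma 2,
$$\pi_j\le\ell_2(j,i)\le6o_j+\Lambda^2r_T\le7o_j.\qquad\square$$

**Lemma 8** $\ \sum_j\alpha_j\le7\,\mathrm{OPT}+fk-fk_s/2$.

**Proof:** Consider a cluster $T$. Its irregular members have $\alpha_j\le\pi_j\le7o_j$. If $T$ is small, its regular members contribute at most $f/2$ in total, by (4).

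Otherwise, let $i$ be the regular member with the least $o_i$, if there is one. Every regular member $j$ has an allowed edge to $i$, of cost at most $2o_j+2o_i\le4o_j$. By feasibility in (3), the regular members contribute at most $f+4\sum o_j$, where the sum is over those members. Adding up over all clusters proves the lemma. □

## 5 Meeting the bound $k$

Let $f_0$ be the largest power of two not exceeding $h/(2n)$. We consider the prices $f_0,2f_0,4f_0,\dots$, up to the first one that is at least $4n\ln n$.

Fix such a price $f$, and let $A=I_{2f}$ and $B=I_f$. From now on, radii, regular cities and small clusters refer to the price $f$. Let $\bar\pi_j$ be the smaller of the penalties of $j$ at the prices $f$ and $2f$. For a set $I$ of facilities, define

$$s_e(j,I)=\min\Big\{\bar\pi_j,\ \min\{H(i,j):\ i\in I,\ r(j)\le\Lambda^er(i)\}\Big\}.$$

If $s_e(j,I)<\bar\pi_j$, we fix a facility attaining the minimum and say that it *serves* $j$. Put $a_j=s_{13}(j,A)$ and $b_j=s_{13}(j,B)$. Lemmas 5 and 8, together with (R3), give

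$$\sum_ja_j\le9\big(7\,\mathrm{OPT}+2f(k-|A|)\big),\qquad\sum_jb_j\le9\big(7\,\mathrm{OPT}+f(k-|B|)-fk_s/2\big). \tag{5}$$

The *partner* of $i\in A$ is the facility nearest to $i$ among those $i'\in B$ with $r(i)\le\Lambda^{14}r(i')$, if there is one. At least $|B|-|A|$ members of $B$ are not partners. Sort the non-partners in increasing order of the sum of $a_j$ over the cities that they serve in $B$. Let $I(f,m)$ be obtained from $B$ by closing the first $m$ of them.

**Lemma 9** *For every $m$, every city $j$ has a facility $i\in I(f,m)$ with $H(i,j)\le162^2\,r(j)$.*

**Proof:** We use induction on $r(j)$. By Lemma 6 and (R3), some $i_1\in A$ has $H(i_1,j)\le72r(j)$, and hence $r(i_1)\le146r(j)$. Some $i_2\in B$ has $H(i_1,i_2)\le36r(i_1)$. Note that $\sqrt{72}+6\sqrt{146}\le81$.

If $r(i_1)\le\Lambda^{14}r(i_2)$, the partner of $i_1$ is at least as close to $i_1$ as $i_2$ is. It remains open, and we are done. Otherwise $r(i_2)\le r(j)/4$. Induction applied to $i_2$ then gives an open $i$ with $\sqrt{H(i,j)}\le(81+81)\sqrt{r(j)}$. □

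**Lemma 10** *There are a price $f$ in the list and an integer $m$ such that $I=I(f,m)$ satisfies*

$$|I|\le k-\Big\lfloor\frac{\mathrm{OPT}}{2f}\Big\rfloor,\qquad\sum_js_{27}(j,I)\le1800\,\mathrm{OPT},\qquad fk_s\le16\,\mathrm{OPT}.$$

**Proof:** Consider the condition $|I_g|+\lfloor\mathrm{OPT}/g\rfloor\le k$ on a price $g$. It fails for $g=f_0$, because $\mathrm{OPT}/f_0\ge n>k$. It holds for $g>7\,\mathrm{OPT}$, because $g|I_g|\le\sum_j\alpha_j\le7\,\mathrm{OPT}+gk$. So for some $f$ in the list, it fails at $f$ and holds at $2f$.

Failure at $f$ gives $f(k-|B|)\le\mathrm{OPT}$. The second inequality in (5), whose left side is nonnegative, then yields

$$\sum_jb_j\le72\,\mathrm{OPT},\qquad fk_s\le16\,\mathrm{OPT},\qquad f(|B|-k)\le7\,\mathrm{OPT}.$$

Let $z=\lfloor\mathrm{OPT}/2f\rfloor$ and $m=\max(0,|B|+z-k)$. If $m=0$ we are done. Otherwise let $\Delta=|B|-|A|$. Since $|A|+z\le k$, we have $m\le\Delta$. Also $k-|A|\le\Delta+z$ and $fm\le7.5\,\mathrm{OPT}$. Hence the sum of $a_j$ over the cities served by closed facilities is at most

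$$\frac m\Delta\sum_ja_j\le9(7\,\mathrm{OPT}+2fm+2fz)\le207\,\mathrm{OPT}.$$

Let $j$ be served in $B$ by a closed facility $i_2$. If $a_j=\bar\pi_j$, then $s_{27}(j,I)\le a_j$. Otherwise some $i_1$ serves $j$ in $A$. Since $a_j\le L\,r(j)$, (R1) gives

$$r(i_1)\le(2+2L)\,r(j)\le\Lambda^{14}r(i_2).$$

So $i_1$ has a partner $i_3$, with $H(i_1,i_3)\le H(i_1,i_2)$. The partner is open, and $r(j)\le\Lambda^{13}r(i_1)\le\Lambda^{27}r(i_3)$. Therefore

$$s_{27}(j,I)\le H(i_3,j)\le(2\sqrt{a_j}+\sqrt{b_j})^2\le8a_j+2b_j .$$

Every other city has $s_{27}(j,I)\le b_j$. The total is at most $(8\cdot207+2\cdot72)\,\mathrm{OPT}=1800\,\mathrm{OPT}$. □

## 6 From facilities to clusters

Let $I=I(f,m)$, and let $\ell_j=\min_{i\in I}\ell_3(j,i)$. The next lemma shows that a penalty is enough to pay for a link to an open facility.

**Lemma 11** *For every city $j$, we have $\bar\pi_j\ge r(j)/4$ and $\ell_j=O(\bar\pi_j)$.*

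**Proof:** If $\bar\pi_j=L\,r(j)$, the first claim is clear, and the second follows from Lemma 9 and Lemma 2(a).

Otherwise, by (R3), $\bar\pi_j=\ell_2(j,u)$ for a city $u$ with $r(u)\le2r(j)/\Lambda^4$. Then $\bar\pi_j\ge H(j,u)\ge r(j)/2-r(u)\ge r(j)/4$. Lemma 9 gives $i\in I$ with $H(u,i)=O(r(u))$. By Lemma 2(b),
$$\ell_3(j,i)\le2\bar\pi_j+O(\Lambda^3r(u))=O(\bar\pi_j).\qquad\square$$

### 6.1 The algorithm

For $i\in I$, let $W_i=f/r(i)$. Let $\delta_0$ be the largest power of two not exceeding $f_0/n$.

**Algorithm 12**

**Phase 1.** Perform the following two steps in rounds $\delta=\delta_0,2\delta_0,4\delta_0,\dots$, until every city is assigned.

1. Every unassigned city $j$ with $\ell_j\le\delta$ is *linked* to the facility attaining $\ell_j$. Its *charge* is $\gamma_j=\ell_j$.
2. Look for a facility $i\in I$ with $\delta\le\Lambda^{37}r(i)$, a candidate $q\in Q_\delta$, and $\lceil W_i/\Lambda^{48}\rceil$ unassigned cities $j$, each satisfying $H(i,j)\le\delta$ and $D(j\|q)\le2L\delta$. Assign these cities to $i$ as one *batch*, each with charge $\gamma_j=\delta$. Repeat as long as possible.

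**Phase 2.** At each facility, divide the batches into groups of $N=\lceil\Lambda^{49}\rceil$, the last group possibly being smaller. Each group becomes a cluster. The cities linked to the facility join its first cluster, or form a cluster by themselves if it has no batch.

Since $\ell_j\le10L$, Phase 1 ends once $\delta\ge10L$. A city $j$ assigned to $i$ always has

$$H(i,j)\le\gamma_j\le\ell_j .$$

Let $\Gamma=\sum_j\gamma_j$.

### 6.2 Analysis

We show that the charges pay both for the additional clusters and for the divergences. We then bound the charges.

**Lemma 13** *Algorithm 12 forms at most $|I|+2\Gamma/(\Lambda f)$ clusters.*

**Proof:** Suppose facility $i$ has $n_i$ batches. It has more than one cluster only if $n_i>N$, and then it has at most $n_i/N$ additional clusters. In that case its batches contain at least $n_iW_i/\Lambda^{48}\ge2W_i$ cities. By (R2), at least half of them have $\gamma_j\ge H(i,j)\ge r(i)$. Their charges sum to at least $n_if/(2\Lambda^{48})\ge(n_i/N)\,\Lambda f/2$. □

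**Lemma 14** *The clusters have total cost $O(L\,\Gamma)$.*

**Proof:** Let $Z$ be a cluster at facility $i$, and let $\Gamma_Z$ be the sum of its charges. Let its batches have candidates $q_b$ and rounds $\delta_b$. Put $\lambda=\Lambda^{-87}$, and consider the center

$$v=\tfrac13\mu_Z+\tfrac13p_i+\tfrac13\Big(p_i+\lambda\sum_b(q_b-p_i)\Big).$$

The expression in parentheses is a distribution, since $\lambda N\le1$.

Passing through any member of batch $b$ gives $H(i,q_b)\le2\delta_b+4L\delta_b\le6L\delta_b$. Let $\theta=\lambda\sum_bH(i,q_b)$. The batch sizes and the condition $\delta_b\le\Lambda^{37}r(i)$ give, respectively,

$$W_i\,\theta\le6L\lambda\Lambda^{48}\,\Gamma_Z\le\Gamma_Z,\qquad\theta\le6L\lambda N\Lambda^{37}r(i)\le r(i).$$

By (R2), all but at most $W_i$ members of $Z$ have $\gamma_j\ge r(i)$. Hence $|Z|\,\theta\le2\Gamma_Z$.

By convexity, $|Z|\,H(i,\mu_Z)\le\Gamma_Z$, and so $|Z|\,H(i,v)\le(\Gamma_Z+|Z|\theta)/3\le\Gamma_Z$. It follows that

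$$\sum_{j\in Z}H(j,v)\le4\Gamma_Z .$$

For a linked city, Lemma 2(c) gives $D(j\|v)\le2L\gamma_j+14L\,H(j,v)$. For a member of batch $b$, we have $v\ge\lambda q_b/3$, so Lemma 1 gives $D(j\|v)\le2L\gamma_j+350L\,H(j,v)$. By (1), $\mathrm{cost}(Z)\le1402\,L\,\Gamma_Z$. □

**Lemma 15** *Suppose that every $Q_\delta$ has the property in Lemma 3, and that $f$ and $m$ are as in Lemma 10. Then $\Gamma=O(\mathrm{OPT})$.*

**Proof:** Write $s_j=s_{27}(j,I)$ and $e_j=s_j+o_j+\delta_0$. By Lemma 10, $\sum_je_j+fk_s=O(\mathrm{OPT})$.

Consider an optimal cluster $T$. If it is small, then Lemmas 7 and 11 and inequality (4) bound its charges by $O(f+\sum_{j\in T}o_j)$. It remains to bound them by $O(\sum_{j\in T}e_j)$ when $T$ is not small.

Let $T'$ be the set of regular members with $s_j<\bar\pi_j$ and $o_j<\bar\pi_j$. By Lemmas 7 and 11, every $j\in T\setminus T'$ satisfies

$$\gamma_j=O(\bar\pi_j)=O(e_j)\qquad\text{and}\qquad e_j\ge r_T/(4\Lambda). \tag{6}$$

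So assume that $T'$ is nonempty. Let $j_0\in T'$ minimize $e_j$, let $i$ be the facility serving $j_0$, and put $\rho=2e_{j_0}$. Then $H(i,\mu_T)\le\rho$.

Since $\bar\pi_{j_0}\le L\Lambda^5r_T$ and $\delta_0\le f/n\le r_T$, we have $\rho\le\Lambda^6r_T$. Together with (6), this gives

$$e_j\ge\rho/2\ \text{ for }j\in T',\qquad e_j\ge\rho/\Lambda^8\ \text{ for all }j\in T. \tag{7}$$

City $j_0$ is regular and is served by $i$, and $T$ is not small. Hence

$$r(i)\ge r_T/\Lambda^{28},\qquad W_i\le\Lambda^{28}f/r_T\le\Lambda^{34}|T|. \tag{8}$$

By Lemma 2, every $j\in T'$ has $\gamma_j\le\ell_2(j,i)\le6o_j+\Lambda^2\rho$. This is at most $7o_j$ if $o_j\ge\Lambda^2\rho$. We may therefore restrict attention to the cities $j\in T'$ with $o_j<\Lambda^2\rho$. Each of these has $\gamma_j\le7\Lambda^2\rho$.

For such a city, let $\delta(j)$ be the least power of two that is at least $2o_j+2\rho$. Then $\delta(j)\ge\delta_0$ and $H(i,j)\le\delta(j)$. Moreover,

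$$2\rho\le\delta(j)\le8\Lambda^2\rho\le\Lambda^9r_T\le\Lambda^{37}r(i).$$

Call $j$ *late* if it is still unassigned after round $\delta(j)$. A city that is not late has $\gamma_j\le\delta(j)\le4o_j+4\rho\le12e_j$.

Fix $\delta$, and let $U$ be the set of late cities with $\delta(j)=\delta$. By (1), $\mathrm{cost}(U)\le\sum_{j\in U}o_j\le\delta|U|$. So some $q\in Q_\delta$ has $D(j\|q)\le2L\delta$ for at least $|U|/\Lambda^3$ members of $U$. At the end of round $\delta$, these cities were eligible for a batch at $i$, so there were too few of them to form one. By (8),

$$|U|\le\Lambda^3\cdot W_i/\Lambda^{48}\le|T|/\Lambda^{11}.$$

There are at most $4L$ powers of two between $2\rho$ and $8\Lambda^2\rho$. By (7), the late cities therefore have total charge at most

$$4L\cdot\frac{|T|}{\Lambda^{11}}\cdot7\Lambda^2\rho\le\frac{|T|\rho}{\Lambda^8}\le\sum_{j\in T}e_j.\qquad\square$$

### 6.3 The complete algorithm and its running time

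Lemma 15 gives $\Gamma\le K\cdot\mathrm{OPT}$ for a constant $K$ that does not depend on $L_0$. Fix $L_0\ge 8$ so that $e^{L_0}\ge4K$.

The complete algorithm first samples $Q_\delta$ for every possible round, with $1/\eta$ equal to $n$ times the number of rounds. It then runs Algorithm 12 on $I(f,m)$ for every price $f$ in the list and every $m$. Among the resulting partitions that have at most $k$ clusters, together with the partition into one cluster, it returns the cheapest. In particular, it does not need to know $\mathrm{OPT}$.

With probability at least $1-1/n$, all the sets $Q_\delta$ have the property in Lemma 3. Consider then the pair $(f,m)$ of Lemma 10. By Lemma 13, the number of clusters exceeds $|I|$ by at most $2K\cdot\mathrm{OPT}/(\Lambda f)\le\mathrm{OPT}/(2f)$. The excess is an integer, so there are at most $k$ clusters. By Lemmas 14 and 15, their cost is $O(L)\cdot\mathrm{OPT}$.

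We count arithmetic operations, including square roots, logarithms and exponentials, at unit cost. We do the same for uniform and binomial random draws. There are $O(\log(n/h))$ prices and rounds, which is polynomial in the input length for rational inputs. Each $Q_\delta$ has polynomial size, since $\Lambda=n^{o(1)}$.

The sequences in Lemma 3 may be very long. However, $q(\omega)$ depends only on how often each outcome occurs, and these counts can be generated with $d$ binomial draws. Algorithms 4 and 12 clearly take polynomial time. This proves our main result.

**Theorem 16** *There is a randomized algorithm for unweighted KL clustering that always returns at most $k$ clusters and, with probability at least $1-1/n$, has cost $O(\sqrt{\log n})\cdot\mathrm{OPT}$. In the unit-cost model above, its running time is polynomial in $n$, $d$ and $\log(2/h)$.*

## 7 Extensions

**Nonnegative vectors.** The formula for $D$ also makes sense for arbitrary nonnegative vectors. It then gives the generalized KL divergence, which is used for Poisson data. Let $M=2\max_j\|p_j\|_1$, and map $p$ to the distribution $\tilde p=(p/M,\ 1-\|p\|_1/M)$. This map preserves centroids. For an input $p$ and a centroid $\mu$, with $a=\|p\|_1$ and $b=\|\mu\|_1$,

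$$M\cdot D(\tilde p\|\tilde\mu)=D(p\|\mu)+\psi(M-a,M-b).$$

The last term is at most $2(a-b)^2/M\le4(\sqrt a-\sqrt b)^2\le4H(p,\mu)\le4D(p\|\mu)$. After scaling, the map therefore preserves the cost of every partition within a factor 5.

**Products of Bernoulli distributions.** The map $p\mapsto(p,\mathbf 1-p)/d$ sends $[0,1]^d$ to distributions on $2d$ outcomes. It divides the divergence between the corresponding product distributions by exactly $d$.

**Corollary 17** *The guarantee of Theorem 16 also holds for unweighted clustering of nonnegative vectors under the generalized KL divergence, and of products of Bernoulli distributions under the KL divergence, with centers of the same kind.*

**Remark 18** Suppose the cities have weights $w_j\in[1,R]$. Replacing city $j$ by $\lceil w_j\rceil$ copies changes the cost of any set of centers by at most a factor 2. This gives a factor $O(\sqrt{\log(nR)})$, with a running time that is also polynomial in $R$.

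## 8 Discussion

In [10], the Lagrange multiplier controls how many facilities open. Here it also defines the instance on which the primal-dual algorithm runs, through the radii, the allowed edges and the penalties. The radii change by at most a factor 2 when the multiplier doubles, so solutions for two neighboring multipliers can still be combined. This may be useful for other objectives in which the cost of joining a cluster depends on its other members.

The square root arises in two places. Suppose $L$ is treated as a free parameter. Mixing costs a factor $L$, while both the predictions of Lemma 3 and the links of Lemma 2 cost a factor $(\ln n)/L$. A better guarantee by this approach would have to improve both of them. We prove no matching lower bound, and we do not know whether $\sqrt{\log n}$ is the true order of approximability.

Two further questions are whether $n$ can be replaced by $k$ or $d$ in the guarantee, for arbitrary weights, and whether Lemma 3 has an analogue for divergences that do not come from a sampling model.

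## References

[1] M. R. Ackermann, J. Blömer, and C. Sohler. Clustering for metric and nonmetric distance measures. *ACM Transactions on Algorithms*, 6(4), 2010.

[2] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh. Clustering with Bregman divergences. *Journal of Machine Learning Research*, 6:1705–1749, 2005.

[3] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. *Proc. 42nd ACM Symp. on Theory of Computing*, 2010.

[4] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. *Proc. 12th ACM-SIAM Symp. on Discrete Algorithms*, 642–651, 2001.

[5] K. Chaudhuri and A. McGregor. Finding metric structure in information theoretic clustering. *Proc. 21st Conference on Learning Theory*, 2008.

[6] F. Cicalese and E. Laber. Information theoretical clustering is hard to approximate. arXiv:1812.07075, 2018.

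[7] F. Cicalese, E. Laber, and L. Murtinho. New results on information theoretic clustering. *Proc. 36th International Conference on Machine Learning*, 2019.

[8] I. S. Dhillon, S. Mallela, and R. Kumar. A divisive information-theoretic feature clustering algorithm for text classification. *Journal of Machine Learning Research*, 3:1265–1287, 2003.

[9] M. Hajiaghayi, M. Mahdian, and V. Mirrokni. Metric facility location at the approximation threshold. arXiv:2611.35229, 2026.

[10] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *Journal of the ACM*, 48(2):274–296, 2001.

[11] R. R. Mettu and C. G. Plaxton. The online median problem. *Proc. 41st IEEE Symp. on Foundations of Computer Science*, 339–348, 2000.

[12] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

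[13] F. Pereira, N. Tishby, and L. Lee. Distributional clustering of English words. *Proc. 31st Annual Meeting of the Association for Computational Linguistics*, 1993.

[14] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proc. 23rd ACM-SIAM Symp. on Discrete Algorithms*, 2012.

[15] Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5):1564–1599, 1999.
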